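# A safeguarded BFGS algorithm with a randomized nonmonotone line search finds the global minimum of a generic function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the BFGS method under a version of the nonmonotone combination rule of Hu and Wang, whose slack at iteration $k$ has order $k^{-p}$. The line search starts from a long trial step and contracts it by uniform random factors. Safeguards against bad angles and saddle points are added, and they eventually switch off near a nondegenerate minimizer. For $1<p<2$ and a generic coercive $C^5$ function, we prove that the function values converge almost surely to the global minimum from every noncritical starting point. The statement is false for $p>2$ and false without slack. The case $p=2$ remains open.

## KEYWORDS

Unconstrained optimization; Nonmonotone line search; Combination rule; BFGS algorithm; Global minimum.

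## INTRODUCTION

Line search methods are a basic tool for the problem

$$\min_{x\in R^n}f(x),\qquad n\ge2. \tag{1}$$

With $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, they generate

$$x_{k+1}=x_k+\alpha_kd_k. \tag{2}$$

In the BFGS method $d_k$ points along $-H_kg_k$, and

$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}, \tag{3}$$

where $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Classical step rules force $f_k$ to decrease. Grippo, Lampariello and Lucidi [1] compared the new value with the largest recent value instead, and Yu and Pu [2] used an average. Hu and Wang [3], following Hu and Liu [4], enlarged the average by a summable slack. Their aim was to leave the valley containing the initial point and find a better solution, and they observed this numerically. Similar observations for other nonmonotone rules appear in [5,6].

However, the theorems in these papers concern only stationary points. Even stationarity needs care. The angle constant in [3, Lemma 3.1] is obtained for each $k$ separately, and BFGS without safeguards can fail on nonconvex functions [7]. Familiar proofs of global optimality use other means, such as logarithmic cooling [8], random search directions [9], or a Newton iteration randomized with the help of the optimal value [10].

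In this paper we prove that a summable slack and random step lengths suffice for BFGS to leave every generic nonglobal minimizer. The slack keeps the iterate at a distance of about $k^{-p/2}$ from the valley bottom. Third derivatives then turn the search line through a large angle with probability about $k^{-p/2}$ per iteration. For $p<2$ we show that the lines explore all directions, so a long trial step eventually lands in a lower valley. For $p>2$ the lines can freeze. The range $1<p<2$ contains the value $p=1.2$ used in [3].

## Randomized nonmonotone line search combination rule

We first describe the admissible functions. Let $z$ be a nondegenerate local minimizer. Choose affine coordinates with $z=0$ and $\nabla^2f(0)=I$, so that

$$\nabla f(x)=x+Q(x)+K(x)+O(|x|^4), \tag{4}$$

where $Q$ and $K$ are homogeneous of degrees two and three. For a unit vector $\theta$, let $Q^\perp(\theta)$ and $K^\perp(\theta)$ be the components of $Q(\theta)$ and $K(\theta)$ orthogonal to $\theta$.

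The field $Q^\perp$ is the gradient of a cubic form on the sphere. We call its zeros *axes*. At an axis $\theta^*$, its derivative is a symmetric operator $J$ on $(\theta^*)^\perp$.

**Definition 1** *The minimizer $z$ is regular if, at every axis $\theta^*$,*

- *the eigenvalues $J_1,\dots,J_{n-1}$ of $J$ are distinct and nonzero;*
- *the corresponding unit eigenvectors satisfy $e_j^TQ(e_i)\ne0$ for $i\ne j$;*
- *$K^\perp(\theta^*)\ne0$.*

A regular minimizer has finitely many axes, and $|Q^\perp(\theta)|$ is comparable to the distance from $\theta$ to the nearest one.

**Assumption 1** *The function $f$ is $C^5$ and coercive, with minimum $f^*$. Its critical points with $f>f^*$ are nondegenerate and have distinct nonzero values. Those which are local minimizers are regular.*

This assumption is generic. For an orthonormal frame to consist of an axis and its eigenvectors, the cubic form must satisfy $n(n-1)/2$ independent linear conditions. This number is also the dimension of the set of frames. Any failure of Definition 1 imposes one more nontrivial equation. Hence the irregular Taylor coefficients form a semialgebraic set of positive codimension. By jet and multijet transversality [11], Assumption 1 holds on a residual set of smooth coercive functions in the Whitney topology.

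**Combination rule.** *Let $M\ge1$ be an integer, $\beta\ge1$, $p>1$ and $0<\rho<1/2$. Put $h_k=(k+1)^{-p}$, $m(k)=\min\{k,M-1\}$ and $\Psi_k(t)=\beta^{h_k\operatorname{sign}t}\,t$. A step $\alpha>0$ is acceptable if*

$$f(x_k+\alpha d_k)\le R_k+\rho\alpha g_k^Td_k,\qquad R_k=\max\Big\{\Psi_k(f_k),\ \frac1{m(k)+1}\sum_{j=0}^{m(k)}\Psi_k(f_{k-j})\Big\}. \tag{5}$$

This is the rule tested in [3], with a maximum added as in [2] so that acceptable steps always exist. For $M=\beta=1$ it is Armijo's rule.

**Algorithm (I)**

**Step 1.** Choose $x_0$, a symmetric positive definite $H_0$ and $\gamma_0\in(0,1)$. Put $\gamma_k=\gamma_0/\ln(k+e)$ and start with $k=0$.

**Step 2.** If $g_k=0$, stop and regard the sequence as constant from then on. Otherwise set $d_k=-H_kg_k/|H_kg_k|$.

**Step 3.** If $k$ is a power of two, draw a uniform unit vector $u$. If $f(x_k+|g_k|u)+f(x_k-|g_k|u)<2f_k$, replace $d_k$ by $\pm u$, with the sign chosen so that $g_k^Td_k\le0$.

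**Step 4.** If $-g_k^Td_k<\gamma_k|g_k|$, replace $d_k$ by $-g_k/|g_k|$.

**Step 5.** Draw independent uniform numbers $U_1,U_2,\dots$ in $(0,1)$. Let $\alpha_k$ be the first acceptable term of $(k+1)U_1,\ (k+1)U_1U_2,\dots$.

**Step 6.** Apply (2). Apply (3) if $s_k^Ty_k>0$, and otherwise put $H_{k+1}=H_k$. Increase $k$ and return to Step 2.

Step 3 is the usual negative curvature device. It serves only to exclude saddle points and is inactive near a nondegenerate minimizer. The contraction in Step 5 is a one-sided form of Neal's shrinkage procedure [12].

## Proof for the convergence to the global minimum

In this section Assumption 1 holds, $g_0\ne0$, $\beta>1$ and $1<p<2$. The letters $c,C$ denote positive constants that may change from line to line, and $\mathcal F_k$ is the history before iteration $k$.

We use Azuma's inequality and the conditional Borel–Cantelli lemma [13]. The latter says that events $B_k\in\mathcal F_{k+1}$ occur infinitely often almost surely on $\{\sum_k\mathbb P(B_k\mid\mathcal F_k)=\infty\}$.

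**Lemma 3.1** *The iterates are bounded. Let $(0,\bar\alpha_k]$ be the first component of the acceptable set. There is a constant $L$ such that, for large $k$ and given $\mathcal F_k$ and $d_k$:*

*(a) $\bar\alpha_k\ge|g_k^Td_k|/L$, and the density of $\alpha_k$ on $(0,\bar\alpha_k]$ is a constant not exceeding $1/\bar\alpha_k$;*

*(b) if all steps in $[t_1,t_2]$ are acceptable, then $\alpha_k\ge t_1$ with probability at least $1-t_1/t_2$.*

**Proof.** By induction, all acceptable points lie in the compact set $\{f\le\beta^{\sum h_k}|f_0|\}$. Taylor's formula gives the bound on $\bar\alpha_k$. The trial steps form a Poisson process of intensity $dt/t$ on $(0,k+1)$, and $\alpha_k$ is its largest point in the acceptable set $S$. Its density at $t\in S$ is therefore $t^{-1}\exp(-\int_{S\cap(t,k+1)}du/u)$. Both claims follow. ∎

Since the steps have densities, almost surely no iterate is one of the countably many nonglobal critical points.

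**Lemma 3.2** *Almost surely, either $f_k\to f^*$, or there is a nonglobal local minimizer $z$ with $|x_k-z|\le(\ln k)^4k^{-p/2}$ for all large $k$.*

**Proof.** Put $\bar f_k=\max_{j\le m(k)}f_{k-j}$, $E_k=\bar f_k-f_k$ and $D_k=-\rho\alpha_kg_k^Td_k$. By (5),

$$f_{k+1}\le\bar f_k-E_k/M-D_k+Ch_k. \tag{6}$$

Thus $\bar f_{k+1}\le\bar f_k+Ch_k$, and $\bar f_k$ has a limit $v$. Also

$$E_k/M+D_k\le E_{k+1}+\bar f_k-\bar f_{k+1}+Ch_k.$$

Some $l\in(k,k+M]$ has $f_l=\bar f_{k+M}$. Iterating backwards from this $l$ gives

$$E_k+D_k\le C\Big(h_k+\max_{k\le i,j\le k+M}|\bar f_i-\bar f_j|\Big). \tag{7}$$

Hence $f_k\to v$.

Suppose $v>f^*$. At most one critical point has value $v$, and it is nondegenerate. So $|g_k|^2\ge c|f_k-v|$ for large $k$.

Call iteration $k$ *good* if $\alpha_k\ge|g_k^Td_k|/(2L)$. This has conditional probability at least $1/2$ and implies $D_k\ge c\gamma_k^2|g_k|^2$. Put $V_k=\bar f_k-v$. For a good iteration, (6) gives $f_{k+1}-v\le V_k-c\gamma_k^2|V_k|+Ch_k$. Consequently,

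$$V_{k+M}\le V_k-c\gamma_k^2|V_k|\,\mathbf 1\{k,\dots,k+M-1\text{ are good}\}+Ch_k. \tag{8}$$

Let $\Lambda=\ln k$. Consider the $\lceil\Lambda^4\rceil$ blocks of $M$ iterations just before $k$, and the same number starting at $k$. By Azuma and Borel–Cantelli, for all large $k$ a fixed fraction of each family consists entirely of good iterations.

Iterating (8) over the first family gives $V_k\le Ce^{-c\Lambda^2}+C\Lambda^4h_k$. If $-V_k$ exceeded a large multiple of $\Lambda^4h_k$, the second family would raise $-V$ above $e^{c\Lambda^2}h_k$, contrary to boundedness. Thus $|V_k|\le C\Lambda^4h_k$, and (7) gives $D_k\le C\Lambda^4h_k$.

If $|g_k|^2>\Lambda^7h_k$ infinitely often, then infinitely many of these iterations are good and have $D_k\ge c\Lambda^5h_k$. This is impossible. Hence $x_k$ converges at the stated rate to a critical point $z$ of value $v$.

Finally, suppose $\nabla^2f(z)$ has a negative eigenvalue. At each large power of two, with probability at least $c$, Steps 3 and 4 produce a direction with $d_k^T\nabla^2f(z)d_k\le-c$. A fixed interval $[t_1,2t_1]$ is then acceptable. Lemma 3.1(b) gives infinitely many steps of length at least $t_1$, which contradicts convergence. ∎

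Now fix a nonglobal local minimizer $z$ and use the coordinates of (4). The BFGS recursion and the law of the accepted point for large $k$ are invariant under this change.

**Lemma 3.3** *If $\sum|x_k|^2<\infty$, then $H_k$ and $H_k^{-1}$ are bounded, $\sum|(H_k-I)s_k|^2/|s_k|^2<\infty$, and the safeguards are eventually inactive.*

**Proof.** We use the function $\psi(B)=\operatorname{tr}B-\ln\det B$ of Byrd and Nocedal [14]. For large $k$ we have $s_k^Ty_k>0$. Put $\theta=s_k/|s_k|$ and

$$D(w)=|w|^2/(w^T\theta)-\ln(w^T\theta)-1\ge0.$$

The trace and determinant formulas for (3) give

$$\psi(H_{k+1}^{-1})-\psi(H_k^{-1})=D(y_k/|s_k|)-D(H_k^{-1}\theta).$$

On compact subsets of $\{w^T\theta>0\}$, $D(w)$ is comparable to $|w-\theta|^2$. The first term on the right is therefore $O(|x_k|^2+|x_{k+1}|^2)$. So $\psi(H_k^{-1})$ is bounded and the second terms are summable, which proves the first two claims. The last follows from $\gamma_k\to0$ and convexity near $z$. ∎

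Let $u^*$ be the unit vector pointing from $z$ to a global minimizer. Choose a small open spherical cap $\mathcal C$ around $u^*$. If $x_k$ is close to $z$ and its search direction lies in $\mathcal C$, Lemma 3.1(b) gives a long step with probability at least $c$. On a run converging to $z$, this situation almost surely occurs only finitely often.

Let $\theta_l$ be a unit vector parallel to $H_lg_l$. On almost every run converging to $z$ there is thus an integer $\Gamma$ such that, for every sufficiently large $k_0$ and all $l\ge k_0$,

$$\begin{gathered}\max_{0\le j<M}|x_{l-j}|\le(\ln l)^5l^{-p/2},\qquad -H_lg_l/|H_lg_l|\notin\mathcal C,\\ \|H_l\|+\|H_l^{-1}\|+\sum_{j=k_0}^l|(H_j-I)\theta_j|^2\le\Gamma.\end{gathered} \tag{9}$$

Fix $\Gamma$ and a large $k_0$. From $k_0$ on, define the *local process* by taking pure BFGS directions and steps uniform on $(0,\bar\alpha_l]$. Let $\tau$ be the first time at which it violates (9). By Lemma 3.1(a), the probability that Algorithm (I) satisfies (9) forever is at most $\mathbb P(\tau=\infty)$. It suffices to show that this probability is zero. Lemmas 3.4–3.9 concern the local process.

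Let $k$ be large and $r=k^{-p/2}$. We write $X\lesssim Y$ or $X=\tilde O(Y)$ when $|X|\le C(\ln k)^CY$. Unless stated otherwise, indices and sums range over $k\le l<\min(2k,\tau)$. Write

$$x_l=\delta_l+a_l\theta_l,\qquad x_{l+1}=\delta_l+b_l\theta_l,\qquad \delta_l\perp\theta_l.$$

Thus $\delta_l$ is the vector by which the search line misses $z$. Let $\omega_l$ be the angle between this line and the next, and put

$$P_l=I-\theta_l\theta_l^T,\qquad G_l=\theta_l\theta_l^T+P_lH_lP_l,\qquad F_l=Q^\perp(\theta_l)+(a_l+b_l)K^\perp(\theta_l),$$

$$\mu_l=|\delta_l|/r,\qquad \xi_l=|(I-G_l)\delta_l|/r,\qquad q_l=|Q^\perp(\theta_l)|+r.$$

The matrices $G_l$ are $\mathcal F_l$-measurable, bounded and uniformly positive definite. When the index $l$ is omitted, $+$ stands for $l+1$.

**Lemma 3.4** *We have $|a|,|b|,|\delta|\lesssim r$. Given $\mathcal F_l$, the number $b$ is uniform on an interval that starts at $a$, contains the minimizer $t^\circ=O(|\delta|^2)$ of $f(\delta+t\theta)$ near $0$, and extends at least $cr$ beyond it.*

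*Moreover, $H_+=G+\tilde O(r)$ and $G_+=G+\tilde O(\omega+r)$. The vector $H_+g_+$ is a positive multiple of $b\theta+w$, and*

$$w=G(\delta-abF)+\tilde O(r|\delta|+r^2|b|q), \tag{10}$$

$$\delta_+=P_+\big[(I-G)\delta+abGF+\tilde O(r|\delta|+r^3q)\big]. \tag{11}$$

*Finally, for $cq\le t\le1$,*

$$\mu\lesssim\omega+rq,\qquad \mathbb E(\omega\mid\mathcal F_l)\lesssim\mu+rq,\qquad \mathbb P(\omega>t\mid\mathcal F_l)\gtrsim\min(\mu/t,1). \tag{12}$$

**Proof.** Since $f(z)\ne0$, we have $cr^2\le R_l-f_l\lesssim r^2$. Along the line, $f$ has second derivative $1+o(1)$. Together with $\rho<1/2$, this proves the claims about $a,b,\delta$.

Let $\varphi(t)=\nabla f(\delta+t\theta)$, and denote divided differences by square brackets. The secant equation is $H_+\varphi[a,b]=\theta$. Newton's interpolation formula gives the exact identity

$$H_+g_+=b\theta+H_+\big(\nabla f(\delta)-ab\,\varphi[0,a,b]\big). \tag{13}$$

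Taylor expansion gives

$$\varphi[a,b]=\theta+(a+b)Q(\theta)+\tilde O(|\delta|+r^2),$$

$$\varphi[0,a,b]=Q(\theta)+(a+b)K(\theta)+\tilde O(|\delta|+r^2).$$

The first expansion and (3) give the estimates for $H_+$ and $G_+$. With the secant equation, it also gives $H_+\theta=(1+\tilde O(r))\theta+\tilde O(rq+|\delta|)$. Substituting in (13), we obtain

$$H_+g_+=b(1+\tilde O(r))\theta+G(\delta-abF)+\tilde O(r|\delta|+r^2|b|q).$$

Division by the scalar factor proves (10). Then (11) follows from $\delta_+=P_+(\delta+b\theta)=P_+(\delta-w)$.

We have $\tan\omega=|Pw|/|b+\theta^Tw|$ and $w=G\delta+\tilde O(r|\delta|+rq|b|)$. This gives the first bound in (12). It also gives $\omega\lesssim\min(1,|\delta|/|b|)+rq$, and integration gives the second. The third holds because $|b|\le c|\delta|/t$ implies $\omega>t$. ∎

The next lemma shows that $G_l$ acts almost as the identity on $\delta_l$ at most iterations.

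**Lemma 3.5** *We have*

$$\mu_{l+1}\le\xi_l+\tilde O(r),\qquad \mathbb E\sum\xi_l\lesssim\sqrt{kr},\qquad \mathbb E\sum\omega_l\lesssim kr. \tag{14}$$

**Proof.** The first bound follows from (11). The event $|b|\le|\delta|$ has conditional probability $\gtrsim\mu$. On it, (10) gives $\xi/\mu\le C|(H_+-I)\theta_+|+\tilde O(r)$. By (9) and $kr^2\le1$, it follows that $\mathbb E\sum\xi_l^2/\mu_l\lesssim1$, where $0/0=0$.

By Cauchy–Schwarz and the first bound,

$$\Big(\mathbb E\sum\xi_l\Big)^2\lesssim\mathbb E\sum\mu_l\lesssim kr+\mathbb E\sum\xi_l.$$

Since $kr\to\infty$, this proves the second bound. The third follows from (12). ∎

From now on, sets of directions are subsets of projective space.

**Definition 2** *Let $n_k(U)=\mathbb E\sum\mathbf 1\{\theta_l\in U\}$. The set $U$ is rare if $n_k(U)=O(k^{1-c})$ for some $c>0$. Let $\Theta$ be the set of directions having no rare neighbourhood.*

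The set $\Theta$ is closed, and every compact set disjoint from it is rare.

Let $U'$ be open and rare, and let $U''\subset U'$ be compact. Between two jumps into $U''$ from outside $U'$, the turns starting in $U'$ must add up to a fixed angle. Hence (12) and (14) give, for some $c>0$,

$$\mathbb E\sum\mathbf 1\{\theta_l\notin U',\ \theta_{l+1}\in U''\}\lesssim r\,n_k(U')+\sqrt{kr}=O(k^{1-c}r). \tag{15}$$

For small $\epsilon>0$, call $l$ *$\epsilon$-bad* if $|b_l|\le rk^{-\epsilon}$, or $\xi_l\ge rk^{-3\epsilon}$, or $\omega_l\ge k^{-2\epsilon}$. By Lemma 3.4, (14) and $p<2$, the expected number of such indices is $O(k^{1-\epsilon})$. If $l-1$ is not $\epsilon$-bad, then $|a_l|\ge rk^{-\epsilon}/2$ and $\mu_l\lesssim r$.

**Lemma 3.6** *If $\bar\theta\in\Theta$, then every direction in $\operatorname{span}\{\bar\theta,Q(\bar\theta)\}$ belongs to $\Theta$.*

**Proof.** We may assume that $\bar\theta$ is not an axis. Suppose the direction $\theta'$ of $t\bar\theta+Q^\perp(\bar\theta)$ has a rare open neighbourhood $U'$. Shrink $U'$ so that its closure omits $\bar\theta$. Choose a compact neighbourhood $U''\subset U'$ of $\theta'$ and a sufficiently small neighbourhood $U$ of $\bar\theta$.

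Consider the indices $l$ such that $\theta_l\in U$, $\xi_l<rk^{-3\epsilon}$, and neither $l-1$ nor $l-2$ is $\epsilon$-bad. These conditions are $\mathcal F_l$-measurable. Since $U$ is not rare, the expected number of such indices is at least $k^{1-\epsilon/2}$ for infinitely many $k$.

For such an index, put $\pi_l=a_{l-1}b_{l-1}$, so that $|\pi_l|\ge r^2k^{-2\epsilon}/2$. By (11),

$$\delta_l=\pi_l\big(G_lQ^\perp(\theta_l)+o(1)\big).$$

The bound on $\xi_l$ gives $(I-G_l)Q^\perp(\theta_l)=o(1)$. Hence $G_l\delta_l=\pi_l(Q^\perp(\theta_l)+o(1))$.

By (10), $\theta_{l+1}\in U''$ whenever $b_l/\pi_l$ lies in a fixed small interval around $t$. These values of $b_l$ are available because $|a_l|\gg|\pi_l|$, and they have probability $\gtrsim rk^{-2\epsilon}$. The left side of (15) is therefore at least $k^{1-3\epsilon}r$ for infinitely many $k$. This is a contradiction for small $\epsilon$. ∎

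At an axis Lemma 3.6 gives nothing. The main difficulty is to show that an axis cannot capture the search line.

**Lemma 3.7** *Let $\theta^*$ be an axis, $0<\nu\le1/2$ and $k\le k_1<2k$. Orient $\theta_l$ towards $\theta^*$ and put $\eta_l=\theta_l-\theta^*$. Let $\sigma$ be the first $l\ge k_1$ at which $l\ge\min(2k,\tau)$, or $|\eta_l|>k^{-\nu}$, or $\mu_l>k^{-\nu}$. Then $\mathbb E(\sigma-k_1)\le k^{\nu/2}/r$ for large $k$, uniformly in $k_1$.*

**Proof.** Put

$$A=\lfloor k^{\nu/1000}\rfloor,\qquad N_0=A^{10},\qquad N=A^{300},\qquad T=\lceil A^{31}/r\rceil.$$

Note that $r\le k^{-\nu}\le A^{-1000}$. Before $\sigma$, the number $q_l$ is comparable to $|\eta_l|+r$.

*Part 1: waiting times.* Let $A^{30}r\le t\le Ak^{-\nu}$ and $r\le\bar q\le Ct$. Starting at any stopping time, run the process while $l<\sigma$, $|\eta_l|<t$ and $q_l\ge\bar q$. We claim that over this run

$$\mathbb E\sum\min(\mu_l,t)\lesssim t,\qquad \mathbb E(\text{duration})\lesssim t/(r\bar q). \tag{16}$$

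A turn larger than $3t$ ends the run, so (12) gives the first bound.

With probability at least $c$, either the run ends within two steps or $|a_{l+1}|,|b_{l+1}|,|F_{l+1}|\ge cr$. Here we use $K^\perp(\theta^*)\ne0$. Since also $|F_{l+1}|\ge q_{l+1}-\tilde O(r)$, the latter case gives $|F_{l+1}|\gtrsim q_{l+1}$. Then (11) gives $\mu_{l+1}+\mu_{l+2}\gtrsim r\bar q$. By (12), the run ends within any three steps with probability $\gtrsim r\bar q/t$. This proves (16).

*Part 2: a large miss forces a large deviation nearby.* We claim that, outside an event of probability $O(k^{-2})$, every $l$ with $k_1+N\le l<\sigma-N$ satisfies

$$\mu_l\le A^{-150}t^*,\qquad\text{where } t^*=r+\max_{|j-l|\le N}|\eta_j|. \tag{17}$$

For $l-N\le j<l+N$, (12) gives $\mu_j\lesssim t^*$. Hence Lemma 3.4 gives

$$\delta_{j+1}=(I-G_l)\delta_j+\tilde O(Nk^{-\nu}rt^*).$$

Take the largest coordinate of $\delta_l$ in an orthonormal eigenbasis of $I-G_l$. If its eigenvalue has modulus at least one, follow it forwards. Otherwise follow it backwards. Over $N$ steps its modulus loses at most $\tilde O(A^{-400}rt^*)$.

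If (17) fails, there are therefore a dyadic number $t\in[r,1]$ and $N$ consecutive indices with $\mu_j\ge cA^{-150}t$, $|\eta_j|\le t$ and $\omega_j\le3t$. For a given $t$ and starting index, (12) bounds the probability by $\exp(-cA^{150}/(\ln k)^C)$. A union bound proves the claim.

*Part 3: symmetry along the line.* For $k_1+M\le l<\sigma$, put

$$\tilde R_l=\tfrac12\max\Big\{b_{l-1}^2,\ \frac1M\sum_{j=1}^Mb_{l-j}^2\Big\}+|f(z)|h_l\ln\beta,$$

$$b_l'=-\operatorname{sign}(b_{l-1})\Big(\sqrt{2\tilde R_l-(2\rho-\rho^2)b_{l-1}^2}-\rho|b_{l-1}|\Big).$$

Then $cr\le|b_l'|\lesssim r$. Replacing $f$ by its quadratic part in (5) shows that the interval of $b_l$ has endpoints $b_{l-1}$ and $b_l'$, up to $\tilde O(k^{-\nu}r)$, provided $|b_{l-1}|\ge A^{-50}r$.

Call the chain with exactly these endpoints the *ideal chain*. In it, cap $|b_l'|$ at a level $\tilde O(r)$ which is never reached before $\sigma$. From time $\sigma$ on, continue the sequence $b_l$ by the ideal chain. Define

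$$\chi_l=\frac{\ln|b_{l-1}/b_l'|}{b_{l-1}-b_l'}\,\mathbf 1\{|b_{l-1}|\ge A^{-50}r\}=\tilde O(1/r).$$

For $j\ge k_1+M$ and $i,l\in[j+A,\,j+2N_0]$, we claim

$$\mathbb E(\Xi\mid\mathcal F_j)=\tilde O(A^{-40})\quad\text{for}\quad \Xi=r\chi_l,\quad b_{l-1}/r,\quad b_{i-1}b_i\chi_l/r. \tag{18}$$

After one step, the true and ideal chains can be coupled over this range with failure probability $\tilde O(N_0A^{-50})$.

In the ideal chain, take the first subsequent time $s$ with $|b_s|<\min(|b_{s-1}|,|b_s'|)$. Any two steps contain such a time with conditional probability $\gtrsim1$. So $s<j+A-1$ except with probability smaller than every power of $1/k$. Reversing the signs of $b_s,b_{s+1},\dots$ preserves the law, because $|b_l'|$ depends only on absolute values. It reverses the sign of $\Xi$. Since $\Xi\lesssim1$, (18) follows.

*Part 4: climbing one level.* Condition on a stopping time $l_0$ with $k_1+T\le l_0<\sigma$ and $t=|\eta_{l_0}|\ge A^{30}r$. Put $u=\eta_{l_0}/t$ and $X_l=u^T\eta_l$. Let $\zeta$ be the first $l\ge l_0$ at which

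$$l=\sigma,\quad\text{or}\quad|\eta_l|\ge At,\quad\text{or}\quad\mu_l\ge A^{-100}t,\quad\text{or}\quad|X_l|\le t/2.$$

Call the first three alternatives *success*. We show that success has probability at least $c/\ln k$.

Put $\kappa_l=\mu_l/t+Ar$. Before $\zeta$ we have $\kappa_l\le2A^{-100}$ and $\kappa_{l+1}\lesssim\kappa_l$. By (16),

$$\mathbb E(\zeta-l_0)\lesssim A/r,\qquad \mathbb E\sum_{l_0\le l<\zeta}\kappa_l\lesssim A^2. \tag{19}$$

Define $\Phi(X)=\min\{\frac12\ln(1+X^2/t^2),\ \ln k\}$ and

$$Y_l=\Phi'(X_l)\,u^TG_l\big(\chi_l\delta_l-b_{l-1}Q^\perp(\theta_l)\big)=\tilde O(\kappa_l).$$

We first prove that, for $l_0\le l<\zeta$,

$$\mathbb E\big(\Phi(X_{l+1})-\Phi(X_l)\mid\mathcal F_l\big)\ge Y_l-\tilde O\big(\kappa_l\,[A^{-10}+\mathbf 1\{|b_{l-1}|<A^{-50}r\}]\big). \tag{20}$$

If the indicator equals one, this follows from (12), since $\Phi$ is $1/t$-Lipschitz.

Otherwise put $v=u^TG\delta$ and $X'=X-a\,u^TGQ^\perp(\theta)$. The event $|b|<|\delta|/(A^{10}t)$ has probability $O(A^{-10}\kappa)$. Outside it, $|w/b|\lesssim A^{10}t$ and $\theta_+=\theta+Pw/b+O(|w/b|^2)$. The contribution of $K^\perp$ to $w/b$ is $\tilde O(r^2)$. By (10), we may therefore replace $X_+$ by $X'+v/b$ at an expected cost $\tilde O(A^{-10}\kappa)$. Removing the cutoff $\ln k$ then costs $O(\kappa/k)$.

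The increment from $X'$ is now $\ln|1+\varsigma/b|$, where $\varsigma=v/(X'+\mathrm it)=O(r\kappa)$. Write the interval of $b$ as $[-\ell_1,\ell_2]$, where $\ell_1,\ell_2\ge A^{-50}r/2$. The principal value of the integral of $\ln|1+\varsigma/b|$ over the real line is $\pi|\operatorname{Im}\varsigma|$. Expanding the two tails gives

$$\int_{-\ell_1}^{\ell_2}\ln|1+\varsigma/b|\,db=\pi|\operatorname{Im}\varsigma|+\operatorname{Re}\varsigma\,\ln\frac{\ell_2}{\ell_1}+O\Big(\frac{|\varsigma|^2}{\min(\ell_1,\ell_2)}\Big).$$

The first term is nonnegative, and $\operatorname{Re}\varsigma=v\Phi'(X')$. Divide by $\ell_1+\ell_2$ and use the endpoints from Part 3. Expanding $\Phi$ and $\Phi'$ at $X$, with $|X'-X|\lesssim Art$, proves (20).

The indicator in (20) has probability $O(A^{-50})$ given $\mathcal F_{l-1}$. By (19) and $\kappa_l\lesssim\kappa_{l-1}$, the errors in (20) have total expectation $o(1)$.

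We next show that $\mathbb E\sum_{l_0\le l<\zeta}Y_l=o(1)$. For $l_0\le j<\zeta$, let $I_j=[j+N_0,\,j+2N_0)$. Then

$$\sum_{l_0\le l<\zeta}Y_l=\frac1{N_0}\sum_{l_0\le j<\zeta}\ \sum_{l\in I_j,\ l<\zeta}Y_l+\tilde O(A^{-90}). \tag{21}$$

Call $j$ *smooth* if $j+2N_0<\zeta$ and $\sum_{l=j}^{j+2N_0}\omega_l\le tN_0^{-3}$. By (12) and (19), the expected number of other indices is $\tilde O(N_0^4A^2)$. Each contributes $\tilde O(A^{-100})$ to (21), so their total is negligible.

For smooth $j$, freeze $\Phi'$, $G$ and $Q^\perp$ at time $j$. On $I_j$ this changes $Y_l$ by $\tilde O(N_0^{-3}\kappa_l)$, and (11) becomes

$$\delta_{l+1}=(I-G_j)\delta_l+b_{l-1}b_lG_jQ^\perp(\theta_j)+\tilde O(N_0^{-3}rt\kappa_l).$$

Solve this recursion in an eigenbasis of $I-G_j$. For eigenvalues of modulus at most one, solve forwards from $j+N_0$. For the others, solve backwards from $j+2N_0$. Only powers of modulus at most one occur, and we obtain

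$$\sum_{l\in I_j}Y_l=B_j+Z_j+\tilde O\Big(N_0^{-2}\sum_{l\in I_j}\kappa_l\Big).$$

By (19), the last term contributes $o(1)$ to the expectation of (21).

The boundary term $B_j$ is bounded by $C(\kappa_{j+N_0}+\kappa_{j+2N_0})$ times the largest of $n$ sums $|\sum_{l\in I_j}\lambda_l\,r\chi_l|$, with $\mathcal F_j$-measurable weights $|\lambda_l|\le1$. Split each sum into residue classes modulo $A$. By (18) and Azuma, all these sums are $\tilde O(\sqrt{N_0A})$, except with probability smaller than every power of $1/k$. So the terms $B_j$ contribute $\tilde O(A^{-5/2})$ in expectation.

The forcing term $Z_j$ is a sum of $O(N_0^2)$ variables from (18), with $\mathcal F_j$-measurable coefficients $O(Ar)$. Define it by the same formula for nonsmooth $j$, which changes the total negligibly. By (18) and (19), the terms $Z_j$ contribute $\tilde O((A/r)\,N_0\,Ar\,A^{-40})=o(1)$ in expectation.

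Summing (20) now gives $\mathbb E\,\Phi(X_\zeta)\ge\frac12\ln2-o(1)$. Without success, $\Phi(X_\zeta)\le\frac12\ln\frac54$. Since $\Phi\le\ln k$, success has probability at least $c/\ln k$. By (19), this remains true if we also require $\zeta\le l_0+T$.

*Part 5: counting.* Divide the times from $k_1$ on into windows of length $T$. Let $W(t)$ be the expected number of windows containing some $l<\sigma$ with $|\eta_l|\ge t$.

For $t\ge A^{30}r$, apply Part 4 at the first such time in each window except the first. By (17), a success within $T$ steps occurs either within $N$ steps of $\sigma$, or within $N$ steps of a time $j<\sigma$ with $|\eta_j|\ge At$. The first case concerns only boundedly many windows. Hence

$$W(t)\lesssim1+W(At).$$

Since $W(t)=0$ for $t>k^{-\nu}$, a number of iterations depending only on $\nu$ gives $W(A^{30}r)\lesssim1$.

By (16) with $\bar q=r$, a window beginning before $\sigma$ contains $\sigma$, or a time with $|\eta_l|\ge A^{30}r$, with conditional probability at least $1/2$. Thus $\mathbb E(\sigma-k_1)\lesssim T$, which proves the lemma. ∎

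**Lemma 3.8** *If $\mathbb P(\tau=\infty)>0$, then $\Theta$ contains a direction that is not an axis.*

**Proof.** Suppose not. Choose a small $\epsilon_0$ such that distinct axes are more than $10\epsilon_0$ apart. The set $U'$ of directions farther than $\epsilon_0$ from all axes is rare. Let $U''$ consist of those at distance at least $2\epsilon_0$.

From outside $U'$, a turn of size between $3\epsilon_0$ and $4\epsilon_0$ lands in $U''$. By (10), such a turn has probability $\gtrsim\mu_l$ when $\mu_l$ is below a small constant. We bound the sum of these $\mu_l$ by (15). We bound the larger $\mu_l$, and those with $\theta_l\in U'$, by (14). The result is $\mathbb E\sum\mu_l=O(k^{1-c}r)$.

If neither $l-1$ nor $l$ is $\epsilon$-bad, (11) gives $rq_l\lesssim k^{2\epsilon}(\mu_l+\mu_{l+1}+r^2)$. Taking $\epsilon$ small and using (12), we obtain, for all sufficiently small $\nu>0$,

$$\mathbb E\sum(\mu_l+rq_l+\omega_l)=O(k^{1-4\nu}r).$$

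Some interval of $\lceil k^\nu/r\rceil$ indices in $[k,2k)$ therefore contributes $O(k^{-3\nu})$. With probability at least $\mathbb P(\tau=\infty)-o(1)$, we have $\tau=\infty$ and the sum over this interval is at most $k^{-2\nu}$. Then throughout the interval $\mu_l\le k^{-\nu}$, and $\theta_l$ stays within $k^{-\nu}$ of one axis. By Lemma 3.7 and Markov's inequality, this event has probability $O(k^{-\nu/2})$, a contradiction. ∎

**Lemma 3.9** *If $\Theta$ contains a direction that is not an axis, then it contains every direction.*

**Proof.** Lift $\Theta$ to the sphere, and maximize the cubic form $\theta^TQ(\theta)$ over the closure of its non-axis points. At a non-axis point, the form increases along the great circle supplied by Lemma 3.6. So the maximizer is an axis $\theta^*$, and it is not isolated in $\Theta$.

Use the projective chart $\theta^*+\eta$ with $\eta\perp\theta^*$, and let $P$ be the projection onto $(\theta^*)^\perp$. Lemma 3.6 says that $\eta\in\Theta$ implies $\eta+sX(\eta)\in\Theta$ for all real $s$, where

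$$X(\eta)=J\eta+PQ(\eta)+O(|\eta|^3).$$

Let $\mathcal T$ be the cone of vectors $v$ whose real multiples all lie in $\Theta$. If nonzero points of $\Theta$ tend to $0$ with limiting direction $v$, then $Jv\in\mathcal T$, because $\Theta$ is closed. In particular, $\mathcal T\ne\{0\}$.

Apply this observation to $tv+sX(tv)$ as $t\to0$. It shows that $\mathcal T$ is invariant under $J(J-\lambda I)$ for every $\lambda\ne0$. Since the $J_j$ are distinct and nonzero, some $e_i$ lies in $\mathcal T$. Next,

$$te_i+(st-1/J_i)X(te_i)=t^2\big(sJ_ie_i-PQ(e_i)/J_i\big)+O(t^3).$$

By Definition 1, a suitable $s$ yields a vector $w\in\mathcal T$ with no zero coordinate.

Finally, the map

$$(t_1,\dots,t_{n-1})\mapsto\prod_{j=1}^{n-1}J\big(J-(J_j+t_j)I\big)\,w$$

takes values in $\mathcal T$ near $0$. It vanishes at $0$, where its derivative is diagonal and invertible. So $\mathcal T$ contains a neighbourhood of $0$, and $\Theta$ contains the whole chart. The chart is dense, which completes the proof. ∎

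We can now prove the main result.

**Theorem 3.1** *Let Assumption 1 hold, and let $M\ge1$, $0<\rho<1/2$, $\beta>1$ and $1<p<2$. For every noncritical $x_0$ and every symmetric positive definite $H_0$, Algorithm (I) satisfies*

$$\lim_{k\to\infty}f(x_k)=\min_{x\in R^n}f(x)\qquad\text{almost surely.}$$

**Proof.** Suppose $\mathbb P(\tau=\infty)>0$ for some $z$, $\Gamma$ and large $k_0$. By Lemmas 3.8 and 3.9, no nonempty open set is rare.

Take a small neighbourhood $U$ of $\pm u^*$. If $\theta_l\in U$ and $l<\tau$, the search direction is close to $-u^*$, because it avoids $\mathcal C$. With probability $\gtrsim1$, the step passes $t^\circ$ by at least $cr$. If $\mu_l$ is below a small constant, (10) then shows that the next search direction lies in $\mathcal C$. So $\tau=l+1$.

The expected number of such indices is therefore $\tilde O(1)$. By (14), the expected number with larger $\mu_l$ is $\tilde O(\sqrt{kr})$. Thus $U$ is rare, a contradiction.

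There are countably many choices of $z$, $\Gamma$ and $k_0$. Hence the second alternative of Lemma 3.2 has probability zero. ∎

## Comparison with smaller slack

Hu and Wang compared their algorithm numerically with its versions without slack. The following theorem makes that comparison for Algorithm (I), and shows that the exponent $2$ cannot be increased.

**Theorem 4.1** *Let $p>2$ or $\beta=1$, with any $M\ge1$. Let $f$ be $C^5$ and coercive, with a nondegenerate local minimizer $z$ such that $\gamma_0\operatorname{cond}\nabla^2f(z)<1$. Suppose that $f>f(z)$ on some line through $z$, except at $z$. Then, for a nonempty open set of data $(x_0,H_0)$, including some with $H_0=\nabla^2f(z)^{-1}$, Algorithm (I) converges to $z$ with positive probability.*

**Proof.** If $\beta=1$, the algorithm does not depend on $p$, so assume $p>2$. Fix $\lambda\in(2/p,1)$. Use the coordinates of (4) and the notation $a_l,b_l,\delta_l,\omega_l$, and put $S_l=|\delta_l|/|x_l|$.

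For small $\epsilon$ and large $k_0$, let $\tau$ now be the first $l\ge k_0$ at which one of four quantities exceeds $\epsilon$: $|x_l|$, $\|H_l-I\|$, $S_l$, and the angle between $\theta_l$ and the given line. Suppose for the moment that all four are at most $\epsilon'\le\epsilon/2$ at time $k_0$, and that $\bar f_{k_0}-f(z)\le k_0^{-p}$.

Before $\tau$ the safeguards are inactive. By compactness, all acceptable points lie in a ball where $f$ is strongly convex. Thus $|x_{l+1}|\le C\epsilon$, and $b_l$ is uniform on an interval of length at least $|x_l|/3$. It follows that $\mathbb E((|x_l|/|b_l|)^\lambda\mid\mathcal F_l)\le C$. From (3) and (13),

$$\begin{gathered}\|H_{l+1}-I\|\le\|H_l-I\|+C(|x_l|+|x_{l+1}|),\\ S_{l+1}\le C\epsilon S_l\frac{|x_l|}{|b_l|}+C|x_l|,\qquad \omega_l\le CS_l\frac{|x_l|}{|b_l|}+C|x_l|.\end{gathered} \tag{22}$$

Before $\tau$, inequality (8) holds with $v=f(z)$ and with a constant in place of $\gamma_k$. Taking expectations gives $\mathbb E(|x_l|^2;\,l\le\tau)\le Cl^{-p}$. For small $\epsilon$, (22) then gives

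$$\mathbb E(S_{l+1}^\lambda;\,l+1\le\tau)\le\tfrac12\mathbb E(S_l^\lambda;\,l\le\tau)+Cl^{-\lambda p/2}.$$

Put $Z=\sum_{k_0\le l\le\tau}(S_l+|x_l|)+\sum_{k_0\le l<\tau}\omega_l$. Subadditivity of $t^\lambda$ yields

$$\mathbb EZ^\lambda\le C(\epsilon')^\lambda+C\sum_{l\ge k_0}l^{-\lambda p/2}.$$

The event $\tau<\infty$ forces $Z\ge c\epsilon$. Since $\lambda p/2>1$, its probability is below $1/2$ for small $\epsilon'$ and large $k_0$. On its complement $Z<\infty$ almost surely, so $x_l\to z$.

It remains to reach the assumed state at time $k_0$. Take $H_0$ close to $I$ and $x_0/|x_0|$ close to the given line, and then take $|x_0|$ sufficiently small. With positive probability, the first $k_0$ steps satisfy $1/2\le b_l/a_l\le1$. The estimates (22) hold for these steps and give the required state. ∎

The condition on the line persists under small perturbations of $f$, and Assumption 1 is invariant under linear changes of variables. So there are functions satisfying Assumption 1 for which Theorem 4.1 applies at a nonglobal minimizer with $H_0=I$.

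## CONCLUSIONS

For generic coercive functions, the escape from valleys proposed in [3] is a theorem when $\beta>1$ and $1<p<2$, provided the line search is long and randomized as in Algorithm (I). The total slack is finite, and the optimal value need not be known. The proof of escape from local minimizers uses only unmodified BFGS directions. If Step 3 is omitted, it still excludes convergence to nonglobal local minimizers, though no longer to other critical points.

The result is asymptotic. We give no bound on the escape time and report no numerical tests. The critical value $p=2$ and the deterministic unit-first line search of [3] are not covered.
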